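# Regret Limits of Adaptive Diffusion with Dependent Rewards and Their Link to Locally Decodable Codes

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wu et al. restrain sensitive information with a combinatorial bandit. A base-arm moves diffusion probability between two of $m$ target edges, and base-arms played together must touch disjoint edges. They state a regret bound of order $m^2\sqrt T$. We ask how far it can be improved when each base-arm has sub-Gaussian noise but the rewards within a round may be arbitrarily dependent. We fix the target edges, bound the number of adjustment levels, take $T\ge m^9$, and consider the worst family of permitted super-arms. For pairwise base-arms, the minimax regret is $O(m\sqrt T\log m)$ and $\Omega(m\sqrt T\log m/\log\log m)$. For base-arms touching a fixed number $q$ of edges, the factor by which the regret exceeds $m\sqrt T$ is polynomially related, up to logarithms, to the largest dimension of an approximate $q$-query locally decodable code over the reals with small integer decoding coefficients. Consequently, the regret is $\tilde O(m^{3/2-1/q}\sqrt T)$ for every fixed $q$, and already for $q=4$ no bound of the form $m\sqrt T\,\mathrm{polylog}\,m$ holds.

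**Index Terms**—Information diffusion, Combinatorial semi-bandit, Minimax regret, Dependent rewards, Locally decodable codes

## 1 Introduction

Wu et al. [1] limit the spread of sensitive information by adjusting the diffusion probabilities of $m$ target edges while conserving their sum. Their bandit has two distinctive features. Each base-arm is a zero-sum vector with two non-zero entries, and a *valid rule* requires the base-arms of a super-arm to have disjoint supports. They state an upper bound of $O(m^2\sqrt T)$ on the regret and a lower bound of order $\log T$.

Their regret argument uses only a tail bound for each base-arm and a union bound. It therefore makes no use of independence between the rewards of one round. This generality is useful, since target edges can share a destination or an audience. We study the best regret attainable in this generality.

Existing theory offers two approaches. The first treats the $\Theta(m^2)$ base-arms as unrelated items [2]. The second treats them as arbitrary feature vectors in dimension $m$ [3]. For pairs, both give $m^{3/2}\sqrt T$ up to logarithms. Neither uses the valid rule, and without that rule their order cannot be improved (Section 5.3).

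The valid rule leads to coding theory. Dependence hurts most when all base-arms of a super-arm measure the same quantity with the same noise. The manager then pays for $\Omega(m)$ base-arms and learns one number. Under the valid rule, that number must be recoverable from $\Omega(m)$ disjoint small sets of edges. A hard instance needs many such numbers, which is the defining property of a locally decodable code [4]. We prove that codes produce hard instances and that large regret produces codes.

Our contributions are as follows. They concern a fixed set of target edges, boundedly many adjustment levels, $T\ge m^9$, and the worst family of valid super-arms.

(1) For pairs, we determine the minimax regret up to a factor $\log\log m$. The rate $m\sqrt T$ is not attainable (Theorems 1 and 2).

(2) For every fixed width $q$, we bound the regret from both sides by the dimension of a real local code (Theorem 3).

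(3) We show that base-arms with two entries $+1$ and two entries $-1$ already force a superpolylogarithmic factor (Theorem 4).

(4) We beat the exponent $3/2$ for every fixed width (Theorem 5).

The table lists the resulting orders of the regret divided by $\sqrt T$.

| Width | Lower bound | Upper bound |
|---|---|---|
| $2$ | $m\log m/\log\log m$ | $m\log m$ |
| $3$ | $m\log m/\log\log m$ | $m^{7/6}\,\mathrm{polylog}\,m$ |
| fixed $q\ge4$ | $m\exp\big(c(\log\log m)^2/\log\log\log m\big)$ | $m^{3/2-1/q}\,\mathrm{polylog}\,m$ |

The upper bounds cover the action set of [1], and we make no claim about running time. The lower bounds use families constructed for the purpose.

Section 2 gives the model. Sections 3 and 4 treat pairwise and wider base-arms, and Section 5 derives explicit bounds. Related works and conclusions follow in Sections 6 and 7.

## 2 Preliminaries

### 2.1 Arm Model

There are $m$ target edges with an unknown vector $D\in\mathbb R^m$ of diffusion abilities. Probability variations are measured in units of the adjustment granularity. We write $e_i$ for the unit vector of edge $i$.

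**Definition 1. (Base-arm.)** *A base-arm of width $q$ with $H$ levels is a non-zero vector $a\in\mathbb Z^m$ with at most $q$ non-zero entries, $\sum_i a_i=0$ and $\max_i|a_i|\le H$.*

**Definition 2. (Valid super-arm.)** *A valid super-arm is a set $S$ of base-arms with pairwise disjoint supports. Its variation vector is $z_S=\sum_{a\in S}a$.*

Thus $|S|\le m/2$. The base-arms of [1] have $q=2$ and $H=O(1)$. Wider base-arms are a natural extension. With small equal diffusion probabilities, pairs can close at most half of the target edges, whereas width $q$ can close $q-1$ of every $q$.

The manager is given a non-empty family $\mathcal A$ of valid super-arms. It may contain all valid combinations, as in [1], or it may encode further constraints.

### 2.2 Reward Model

In round $t$ the manager picks $S_t\in\mathcal A$ and observes
$$y_{t,a}=\langle a,D\rangle+\xi_{t,a}\qquad(a\in S_t).$$
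As in [1], rewards are minimized. We assume $|\langle a,D\rangle|\le1$ for every base-arm occurring in $\mathcal A$, and
$$\mathbb E\big[e^{\lambda\xi_{t,a}}\mid\text{past},S_t\big]\le e^{\lambda^2/2}\qquad(\lambda\in\mathbb R).$$
The joint law of the noises in a round is otherwise arbitrary and unknown. Adding a constant to $D$ changes no reward, so $D$ may be taken non-negative.

Our hard instances have jointly Gaussian noise that is independent across rounds. They are instances of this reward model and are not derived from a network with independent edges.

### 2.3 Problem Formulation

**Problem statement.** Determine
$$\mathcal R_{q,H}(m,T)=\max_{\mathcal A}\ \inf_{\text{algorithm}}\ \sup_{D,\ \text{noise}}\ \mathbb E\sum_{t=1}^T\Big(\langle z_{S_t},D\rangle-\min_{S\in\mathcal A}\langle z_S,D\rangle\Big).$$

Throughout, $q\ge2$ and $H\ge1$ are fixed unless stated otherwise, $m$ is sufficiently large, and $T\ge m^9$. The positive constants $c,C$ depend only on $q,H$. The notation $\tilde O$ hides such constants and powers of $\log m$.

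**Remark.** We do not use Theorem 1 of [1]. Its proof treats the greedy exploitation step as exact, which it need not be. Take abilities $(0,2,2,5)$ and diffusion probabilities of $(1,1,2,1)$ units. Greedy moves one unit from edge 4 to edge 1 and gains $5$ in total. Moving two units from edge 3 to edge 1 and one unit from edge 4 to edge 2 gains $7$.

## 3 Regret with Pairwise Base-arms

**Solution overview.** For the lower bound, we embed a linear bandit in a grid so that a super-arm repeats one measurement $\Omega(m)$ times. For the upper bound, we reduce the regret to one variance parameter and bound that parameter by entropy.

### 3.1 Lower Bound on Regret

**Theorem 1.** *Let $d$ be the largest integer with $(4d)^d\le m$, so that $d\sim\log m/\log\log m$. There is a list of base-arms with $q=2$ and $H=1$ such that:*

*(i) on some family of valid super-arms from the list, every algorithm has worst-case regret at least $md\sqrt T/128$;*

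*(ii) on the family of all valid super-arms from the list, every algorithm has worst-case regret at least $m\sqrt{dT}/128$.*

*Proof.* Arrange at least half of the edges into disjoint copies of the grid $\{1,\dots,4d\}^d$. For $u\in\{\pm1\}^d$, let $S_u$ contain $e_{y+u}-e_y$ whenever $y$ and $y+u$ lie in the same copy and $y_1$ is odd. Call $u$ the direction $u_a$ of such a base-arm $a$.

The parity condition makes $S_u$ valid. Each copy contributes at least $(2d-1)(4d-1)^{d-1}\ge(4d)^d/4$ base-arms, so $|S_u|\ge m/8$. The list is $\bigcup_uS_u$.

Draw $\theta$ uniformly from $\{\pm\Delta\}^d$. Put $D(y)=\langle\theta,y\rangle$ on every copy and $D=0$ elsewhere. A valid $S$ then has mean reward $\langle\theta,\psi(S)\rangle$, where
$$\psi(S)=\sum_{a\in S}u_a\in[-m/2,m/2]^d .$$
The best $S_u$ has mean reward at most $-\Delta dm/8$.

Suppose that flipping one coordinate of $\theta$ always changes the law of the history by at most $1/32$ in KL divergence. By Pinsker's inequality the total variation distance is at most $1/8$. Hence $\mathbb E[\theta_l\psi_l(S_t)]\ge-\Delta m/16$ for all $l,t$, and the regret averaged over $\theta$ is at least
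$$T\Delta dm/16.\tag{1}$$

For (i), permit only the sets $S_u$, and give all base-arms of a round the same standard Gaussian noise. A round reveals a single number with law $\mathcal N(\langle\theta,u\rangle,1)$. By the chain rule the divergence is at most $2\Delta^2T$. Take $\Delta=1/(8\sqrt T)$.

For (ii), let $\xi_{t,a}=\langle u_a,g_t\rangle/\sqrt d$ with $g_t\sim\mathcal N(0,I_d)$. The observations are functions of $\theta+g_t/\sqrt d$, so the divergence is at most $2\Delta^2dT$. Take $\Delta=1/(8\sqrt{dT})$.

In both cases $|\langle a,D\rangle|\le\Delta d\le1$, and (1) gives the claim. □

**Remark.** If every base-arm $e_i-e_j$ is available, the same standard computation with $D$ uniform on $\{\pm\Delta\}^m$ and independent noise gives $\Omega(m\sqrt T)$. We do not claim the extra factors of Theorem 1 for that list.

### 3.2 Algorithm Design

The algorithm works for every width. For a valid $S$ and a distribution $p$ on valid super-arms, write
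$$L_S=\sum_{a\in S}aa^\top,\qquad L_p=\mathbb E_{S\sim p}L_S .$$
Let $L^+$ denote the pseudoinverse, and let $\|z\|_{L^+}^2=z^\top L^+z$.

**Definition 3. (Aligned variance.)** *The aligned variance of $p$ is*
$$\Gamma(p)=\mathbb E_{S\sim p}\ \max_{s\in\{\pm1\}^S}\Big\|\sum_{a\in S}s_a a\Big\|_{L_p^+}^2 .$$
*We call $p$ balanced if $\operatorname{tr}(L_p^+L_S)\le2m$ for every $S$ in its support.*

This quantity measures the least-squares error when the noises of a round take the least favorable signs. Since their dependence is unknown, Algorithm 1 shifts its sampling toward the directions in which its estimates fluctuate most.

**Algorithm 1: Estimation block** (input: a family $\mathcal A'$ and a length $n$)

1. Let $V$ be the span of the base-arms of $\mathcal A'$. Choose a distribution $p_0$ on $\mathcal A'$ maximizing $\det(L_p|_V)$. Work in coordinates on $V$ in which $L_{p_0}=I$.
2. Put $\mathcal K=\operatorname{conv}\{L_S:S\in\mathcal A'\}$, $X_1=I$ and $\eta=1/(18m\sqrt n)$.
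3. For $t=1,\dots,n$:
   - choose $\nu_t$ with $L_{\nu_t}=X_t$, and play $S_t\sim p_t=(p_0+\nu_t)/2$;
   - set $\hat D_t=L_{p_t}^{-1}\sum_{a\in S_t}y_{t,a}a$ and $G_t=\hat D_t\hat D_t^\top$;
   - let $X_{t+1}$ be the Frobenius projection of $X_t+\eta G_t$ onto $\mathcal K$.
4. For each $S\in\mathcal A'$, return $\frac1n\sum_t\langle z_S,\hat D_t\rangle$.

In step 1, base-arms are multiplied by $L_{p_0}^{-1/2}$ and $D$ by $L_{p_0}^{1/2}$. Mean rewards, aligned variance and balance are unchanged.

**Algorithm 2: Elimination** (input: $\mathcal A$, $T$ and a scale $\Psi$)

1. Put $n_j=4^jm^4$, and let $J$ be the least $j$ with $n_j\ge T$. Initially all of $\mathcal A$ is active.
2. In phase $j=0,\dots,J$, stopping after $T$ rounds in total:
   - run $r_j=J-j+1$ blocks of length $n_j$ on the active family;
   - score each active super-arm by the median of its $r_j$ estimates;
   - discard those whose score exceeds the minimum by more than $2\epsilon_j$, where $\epsilon_j=64\Psi/\sqrt{n_j}$.

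### 3.3 Performance Analysis on Regret

**Lemma 1.** *Suppose $\Gamma\ge m$ and $\Gamma(p)\le\Gamma$ for every balanced $p$ on $\mathcal A$. Let $K$ be the number of base-arms in $\mathcal A$, and put $\Psi=24\sqrt{m\Gamma\log(1+2K)}$. Then Algorithm 2 has regret at most $C\sqrt{m\Gamma T\log m}$.*

The proof is in Appendix A. The next lemma is a version of the localization of electrical flows [6], [7] for random matchings. The heat-kernel and entropy method is due to [7].

**Lemma 2.** *If $q=2$, then $\Gamma(p)\le m\log m$ for every $p$.*

*Proof.* Every base-arm is a multiple of some $e_u-e_v$, so $L=L_p$ is a graph Laplacian. For $s>0$, the vector $h^i_s=e^{-sL}e_i$ is a probability vector. It is positive on the component of $i$ and zero elsewhere, and we restrict sums involving it to that component. For $z$ in the range of $L$,
$$\|z\|_{L^+}^2=2\int_0^\infty\|e^{-sL}z\|^2ds=2\sum_i\int_0^\infty\langle z,h_s^i\rangle^2ds .\tag{2}$$

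Write $h=h^i_s$. The logarithmic mean is at most the arithmetic mean. So a base-arm supported on $\{u,v\}$ satisfies
$$\langle a,h\rangle^2\le\tfrac12(h_u+h_v)\,\langle a,h\rangle\langle a,\log h\rangle .$$
By the valid rule, the numbers $h_u+h_v$ sum to at most $1$ over $a\in S$. Cauchy–Schwarz now gives
$$\Big(\sum_{a\in S}|\langle a,h\rangle|\Big)^2\le\frac12\sum_{a\in S}\langle a,h\rangle\langle a,\log h\rangle .$$
The expectation of the right side over $S\sim p$ is
$$\tfrac12\langle Lh,\log h\rangle=\tfrac12\frac{d}{ds}\operatorname{Ent}(h_s^i),$$
where $\operatorname{Ent}$ is Shannon entropy. This entropy starts at $0$ and never exceeds $\log m$. Substituting into (2) proves the lemma. □

Theorem 1(i) and Lemmas 1 and 2 together give the result for pairs.

**Theorem 2.** *For fixed $H$, large $m$ and $T\ge m^9$,*
$$c\,m\sqrt T\,\frac{\log m}{\log\log m}\ \le\ \mathcal R_{2,H}(m,T)\ \le\ C\,m\sqrt T\log m .$$

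## 4 Regret with Wider Base-arms

**Solution overview.** For $q>2$, the matrix $L_p$ need not be a Laplacian. We show that a large aligned variance then yields a code, and that every code yields a hard instance.

### 4.1 Mapping the Bandit into a Code

**Definition 4. (Transfer code.)** *Let $0\le\varepsilon\le1/64$. An $(N,k,\varepsilon)$-transfer code of length $m$ consists of vectors $x_1,\dots,x_N\in\mathbb R^m$ and valid super-arms $S_1,\dots,S_N$ of $k\ge1$ base-arms each, such that every $a\in S_j$ satisfies*
$$\frac12\le\langle a,x_j\rangle\le\frac52,\qquad\sum_{l\ne j}\langle a,x_l\rangle^2\le\varepsilon .$$
*For the given $q,H$, let $N(m,\varepsilon)$ be the largest $N$ attainable with $k\ge m/(36q^2)$.*

A message $\theta\in\mathbb R^N$ is encoded as $\sum_l\theta_lx_l$. Each base-arm of $S_j$ reads at most $q$ symbols and returns a known multiple of $\theta_j$, up to interference controlled by $\varepsilon$. Deleting message coordinates preserves the definition.

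We have
$$2\le N(m,\varepsilon)\le26m.\tag{3}$$
For the left side, take disjoint copies of $\{0,1\}^2$ with $x_j(y)=y_j$, and let $S_j$ consist of the differences in direction $j$. For the right side, choose $a_j\in S_j$ and put $B=(\langle a_j,x_l\rangle)_{j,l}$. Then $N^2/4\le(\operatorname{tr}B)^2\le\operatorname{rank}(B)\|B\|_F^2\le6.5\,mN$.

### 4.2 From Codes to Regret

**Lemma 3.** *Take an $(N,k,\varepsilon)$-transfer code with $2\le N\le T$, and put $n=\min\{N,1/\varepsilon\}$, where $1/0=\infty$. On the family $\{S_1,\dots,S_N\}$, every algorithm has worst-case regret at least $\frac3{320}k\sqrt{nT}$.*

*Proof.* The sets $S_l$ share no base-arm, because $\sqrt\varepsilon<1/2$. Let $g_t\sim\mathcal N(0,I_N)$, and give $a\in S_l$ the noise
$$\xi_{t,a}=\frac14\langle a,x_l\rangle g_{t,l}+\frac{\sqrt n}2\sum_{l'\ne l}\langle a,x_{l'}\rangle g_{t,l'} .$$
Its variance is at most $25/64+1/4<1$. If $D=\sum_l\theta_lx_l$, the observations from $S_l$ are functions of $\theta_l+g_{t,l}/4$ and of $\theta_{l'}+\sqrt n\,g_{t,l'}/2$ for $l'\ne l$.

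Put $\Delta=\frac1{10}\sqrt{n/T}$. Let $P_0$ and $P_j$ be the laws of the history under $D=0$ and $D=-\Delta x_j$. All base-arm means lie in $[-1,1]$. Let $T_j$ count the plays of $S_j$, and choose $j$ with $\mathbb E_0T_j\le T/N$. The chain rule and data processing give
$$\mathrm{KL}(P_0\|P_j)\le8\Delta^2\,\mathbb E_0T_j+2\Delta^2T/n\le1/10 .$$
By Pinsker's inequality, $\mathbb E_jT_j\le T/2+T/4$.

Under $P_j$, the mean reward of $S_j$ is at most $-k\Delta/2$. Every other mean reward is at least $-k\Delta/8$. The regret is therefore at least $(T/4)(3k\Delta/8)$. □

### 4.3 From Regret to Codes

**Lemma 4.** *Let $(S,x)$ be a random pair with finitely many values, where $S$ is valid, $x\in\mathbb R^m$, and $1\le|\langle a,x\rangle|\le2$ for all $a\in S$. Let $x'$ be a copy of $x$ independent of $(S,x)$, and put*
$$\mu=\mathbb E|S|,\qquad\mathcal E=\mathbb E\sum_{a\in S}\langle a,x'\rangle^2 .$$
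*Then, for $0<\varepsilon\le1/64$,*
$$\mu^2\le300\,q^2m\,\mathcal E\,N(9q^2m,\varepsilon)/\varepsilon .$$

*Proof.* Assume $\mu>0$, which implies $\mathcal E>0$. Multiplying $x$ by an independent random sign, we may assume $\mathbb Ex=0$. Set
$$g=\lceil m/\mu\rceil,\qquad n=\Big\lfloor\frac{\varepsilon\mu^2}{8m\mathcal E}\Big\rfloor .$$
Then $m\le g\mu\le2m$ and $ng\mathcal E\le\varepsilon\mu/4$. It suffices to prove $n\le36q^2N(9q^2m,\varepsilon)$, so assume $n\ge1$.

*Sampling.* Draw independent copies $(S_{j,l},x_{j,l})$ for $j\le n$ and $l\le g$, and put $x_j=\sum_lx_{j,l}$. An *item* is a triple $(j,l,a)$ with $a\in S_{j,l}$. Its interference is
$$\langle a,x_j-x_{j,l}\rangle^2+\sum_{j'\ne j}\langle a,x_{j'}\rangle^2 .$$
The copies are independent and centered. So the items with a given $(j,l)$ have expected total interference $(ng-1)\mathcal E$. In expectation, at most $\mu/4$ of them have interference above $\varepsilon$.

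*Restoring the valid rule.* Let $d_i$ be $g$ times the probability that a base-arm of $S$ touches coordinate $i$. Then $\sum_id_i\le qg\mu\le2qm$. Replace coordinate $i$ by $\lceil4qd_i\rceil$ copies, on all of which $x_j$ takes the value $x_j(i)$. The new length is at most $m+8q^2m$, and we pad it to $9q^2m$.

Each item independently moves each of its non-zero entries to a uniformly random copy of that coordinate. This preserves its inner products with all the $x_j$.

Say that an item *collides* if it shares a copy with another item having the same $j$. That other item must have a different $l$. Conditional on an item and its choices, the probability of a collision at its copy of $i$ is at most $d_i/\lceil4qd_i\rceil\le1/(4q)$. So the item collides with probability at most $1/4$.

*Selecting the code.* Call an item *good* if it does not collide and its interference is at most $\varepsilon$. The expected number of good items is at least $ng\mu/2\ge nm/2$. Fix an outcome with at least $nm/2$ good items.

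The good items of one index $j$ have disjoint supports, so there are at most $9q^2m$ of them. Hence at least $n/(36q^2)$ indices have at least $m/4$ good items. Keep these indices, with $\lceil m/4\rceil$ good items each.

A good item satisfies $7/8\le|\langle a,x_j\rangle|\le17/8$. After changing the sign of $a$ where needed, we have a transfer code of length $9q^2m$ with the density required in Definition 4. □

**Theorem 3.** *For fixed $q,H$, large $m$, $T\ge m^9$ and every $0<\varepsilon\le1/64$,*
$$c\,m\sqrt{T\min\{N(m,\varepsilon),1/\varepsilon\}}\ \le\ \mathcal R_{q,H}(m,T)\ \le\ C\,m(\log m)^{3/2}\sqrt{T\,N(9q^2m,\varepsilon)/\varepsilon}.$$

*Proof.* The lower bound follows from Lemma 3 and (3).

For the upper bound, let $p$ be balanced. Write $L=L_p$, $\Gamma=\Gamma(p)$ and $N=N(9q^2m,\varepsilon)$. For $S\sim p$, let $z$ be a signed sum attaining the maximum in Definition 3, and put $x=L^+z$. Then
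$$x^\top Lx=\|z\|_{L^+}^2=\langle z,x\rangle\le\sum_{a\in S}|\langle a,x\rangle| .\tag{4}$$
Balance gives $\sum_{a\in S}\|a\|_{L^+}^2\le2m$. Therefore $\|z\|_{L^+}\le m$, and $|\langle a,x\rangle|\le m^2$ for $a\in S$.

For integers $0\le r\le2\log_2m$, let
$$S^{(r)}=\{a\in S:2^r\le|\langle a,x\rangle|<2^{r+1}\}.$$
Apply Lemma 4 to $(S^{(r)},2^{-r}x)$. Here $\mathcal E\le4^{-r}\,\mathbb E[x^\top Lx]=4^{-r}\Gamma$, so
$$2^r\,\mathbb E|S^{(r)}|\le\sqrt{300q^2mN\Gamma/\varepsilon}.$$
Base-arms with $|\langle a,x\rangle|<1$ contribute at most $m/2$ to (4). Taking expectations in (4), we obtain
$$\Gamma\le m/2+2(1+2\log_2m)\sqrt{300q^2mN\Gamma/\varepsilon}.$$
Thus $\Gamma\le CmN(\log m)^2/\varepsilon$, and Lemma 1 finishes the proof. □

Let $\kappa(m)$ be the largest $N$ such that $N(m,1/(64N))\ge N$.

**Corollary 1.** *For fixed $q,H$, large $m$ and $T\ge m^9$,*
$$c\,\kappa(m)^{1/2}\ \le\ \frac{\mathcal R_{q,H}(m,T)}{m\sqrt T}\ \le\ C\,\kappa(9q^2m)(\log m)^{3/2}.$$
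*In particular, the middle ratio is polylogarithmic in $m$ if and only if $\kappa$ is. It is $m^{o(1)}$ if and only if $\kappa$ is.*

*Proof.* For the lower bound, take $\varepsilon=1/(64\kappa(m))$. For the upper bound, put $\kappa'=\kappa(9q^2m)$ and take $\varepsilon=1/(64(\kappa'+1))$. Maximality gives $N(9q^2m,\varepsilon)\le\kappa'$. □

## 5 Explicit Bounds for Wider Base-arms

### 5.1 A Hard Instance of Width Four

We adapt Efremenko's matching vector code [9] so that its decoding coefficients are $\pm1$ and sum to zero. We use Grolmusz's theorem [8] in the following form (see also [9]). For all large $r$, there are $N\ge\exp(c(\log r)^2/\log\log r)$ pairs $u_j,v_j\in\mathbb Z_6^r$ with
$$\langle u_j,v_j\rangle=0,\qquad\langle u_l,v_j\rangle\in\{1,3,4\}\quad(l\ne j).$$

**Theorem 4.** *For large $m$ and $T\ge m^9$,*
$$\mathcal R_{4,1}(m,T)\ge m\sqrt T\,\exp\Big(c\,\frac{(\log\log m)^2}{\log\log\log m}\Big).$$

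*Proof.* Take the largest $r$ with $6^{r+1}\le m$. Append a coordinate $2$ to every $u_j$ and a coordinate $1$ to every $v_j$. Now $\langle u_j,v_j\rangle=2$, and $\langle u_l,v_j\rangle\in\{0,3,5\}$ for $l\ne j$.

Index $6^{r+1}$ of the edges by $y\in\mathbb Z_6^{r+1}$, and leave the others unused. With $\omega=e^{\pi\mathrm i/3}$, define
$$x_l(y)=\tfrac13\operatorname{Re}\,\omega^{\langle u_l,y\rangle},\qquad a_{j,y}=-e_y+e_{y+v_j}-e_{y+3v_j}+e_{y+4v_j}.$$
For $P(X)=-1+X-X^3+X^4=(X-1)(X^3+1)$, we have
$$\langle a_{j,y},x_l\rangle=\tfrac13\operatorname{Re}\Big(\omega^{\langle u_l,y\rangle}P\big(\omega^{\langle u_l,v_j\rangle}\big)\Big).$$
The polynomial $P$ vanishes at $1,\omega^3,\omega^5$, so this is zero for $l\ne j$. For $l=j$ we have $P(\omega^2)=2(\omega^2-1)$, and the inner product equals $1$ whenever $\langle u_j,y\rangle\in\{3,4\}$.

The vector $v_j$ has order $6$. On each coset of the subgroup it generates, $\langle u_j,y\rangle$ takes every residue of one parity. So each coset contains a point $y$ with value $3$ or $4$. Let $S_j$ contain one such $a_{j,y}$ from each coset.

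This is an $(N,6^r,0)$-transfer code with $6^r\ge m/36$ and $r=\Theta(\log m)$. Apply Lemma 3. □

### 5.2 An Upper Bound for Every Fixed Width

A binary code is *$(q,\delta,\eta)$-locally decodable* if each message bit can be recovered with probability at least $1/2+\eta$ from $q$ queries, whenever at most a $\delta$ fraction of the codeword is corrupted. We use two published results.

**(F1)** [10, Lemma 1.11]. Suppose a binary code has $N$ message bits and length $n$, with non-adaptive $q$-query decoders that read each position with probability at most $\gamma/n$. Suppose they succeed with probability at least $1/2+\eta$ on average over uncorrupted codewords and message indices. Then there is a $(q,\Omega(\eta/\gamma),\Omega(\eta))$-locally decodable code of length $n$ with $\Omega(\eta^2N/\log(1/\eta))$ message bits.

**(F2)** For constants $q\ge3$ and $\delta,\eta>0$, a $(q,\delta,\eta)$-locally decodable code of length $n$ has at most $n^{1-2/q}\,\mathrm{polylog}\,n$ message bits. See [11] for even $q$ and [12, Theorem 1] for odd $q$.

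**Theorem 5.** *For fixed $q,H$, large $m$ and $T\ge m^9$,*
$$\mathcal R_{q,H}(m,T)=\tilde O\big(m^{3/2-1/q}\sqrt T\big).$$

*Proof.* Theorem 2 covers $q=2$. For $q\ge3$, by Theorem 3 it suffices to prove $N(m,1/64)=\tilde O(m^{1-2/q})$. Take a transfer code attaining $N=N(m,1/64)$.

Put $\beta=4qH$, and let $R$ be the least power of two with $R\ge6\beta$. For a message $b\in\{\pm1\}^N$, define
$$X=\sum_lb_lx_l,\qquad\sigma_i=\lfloor\beta X_i\rfloor\bmod R .$$
The binary codeword lists all $R$ parities of the bits of each $\sigma_i$. Its length is $Rm$.

Fix $a\in S_j$ and let $b$ be uniform. By Chebyshev's inequality, $|\sum_{l\ne j}b_l\langle a,x_l\rangle|<1/4$ with probability at least $3/4$. Rounding changes $\beta\langle a,X\rangle$ by at most $qH=\beta/4$. So, on this event,
$$0<b_j\sum_ia_i\lfloor\beta X_i\rfloor<3\beta .$$
An integer of absolute value below $3\beta$ is determined by its residue modulo $R$. Hence some $\pm1$-valued function $f_a$ of $(\sigma_i:a_i\ne0)$ satisfies $\mathbb E[b_jf_a]\ge1/2$.

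The Fourier coefficients of $f_a$ have absolute sum at most $R^{q/2}$. Therefore some signed product of at most $q$ codeword bits, belonging to coordinates in the support of $a$, has correlation at least $R^{-q/2}/2$ with $b_j$.

To decode $b_j$, choose $a\in S_j$ uniformly and output this product. By the valid rule, each position is read with probability at most $1/k\le36q^2/m$. Thus (F1) applies with $\gamma=36q^2R$ and $\eta=R^{-q/2}/4$. Now (F2) bounds $N$ as required. □

### 5.3 Role of the Assumptions

**Without the valid rule, pairs can cost $m^{3/2}\sqrt T$.** The proof of Lemma 3 does not use disjoint supports. Put $N=k=\lfloor m/2\rfloor$, $x_j=e_j$ and $S_j=\{e_j-e_i:N<i\le2N\}$. The lemma gives regret $\Omega(m^{3/2}\sqrt T)$.

**Without bounded width, the valid rule allows a polynomial loss.** Let $m=2^{5r}$, and index the edges by $\{0,1\}^{5r}$. For each set $J$ of $r$ coordinates, put $x_J(y)=\prod_{l\in J}y_l$. For each assignment to the coordinates outside $J$, let $S_J$ contain the base-arm with entries $\prod_{l\in J}(2y_l-1)$ on the resulting subcube.

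Such a base-arm has inner product $1$ with $x_J$ and $0$ with every other $x_{J'}$. This is the classical subcube decoding of Reed–Muller codes, carried out over the integers. It has $q=m^{1/5}$, $H=1$, $k=2^{4r}$ and
$$N=\binom{5r}r\ge\frac{5^{5r}}{4^{4r}(5r+1)} .$$
Lemma 3 gives regret $\Omega\big(m^{\log_45}\sqrt{T/\log m}\big)$, and $\log_45>1.16$.

## 6 Related Works

For semi-bandits with $K$ items, at most $k$ items per round and arbitrarily dependent bounded rewards, Kveton et al. [2] prove regret $O(\sqrt{kKT\log T})$. With $d$-dimensional linear features, Takemura et al. [3] obtain $d\sqrt{kT}+dk$ up to logarithms. Both bounds are nearly tight for their general classes. Theorems 2 and 5 improve on them polynomially for sparse base-arms under the valid rule. Degenne and Perchet [13] study how a known covariance affects regret, whereas our bounds hold for every covariance.

Our algorithm combines established tools. Elimination with optimal designs and the divergence arguments for lower bounds are presented in [5]. Wagenmaker et al. [14] develop experimental design for regret minimization. Wang [15] removes the $\log T$ factor from elimination by charging a failed phase at the current gap scale, and we use the same accounting.

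The relation between local decoding and disjoint recovery sets goes back to Katz and Trevisan [4]. Matching vector codes are due to Yekhanin [16] and Efremenko [9]. The closest predecessor of Theorem 3 is the work of Briët, Dvir and Gopi [10]. They characterize locally decodable codes by distributions of smooth functions whose empirical means converge slowly, and they also build codes from independent samples. Lemma 4 starts instead from least-squares variance and produces real linear codes that can be turned back into bandit instances. We know of no earlier two-sided relation between minimax regret and local decodability.

## 7 Conclusion and Future Work

We studied the bandit of [1] with dependent rewards, fixed target edges, boundedly many levels and $T\ge m^9$. On the worst family of valid super-arms, pairwise base-arms have regret $m\sqrt T(\log m)^{1-o(1)}$. For any fixed width, the excess over $m\sqrt T$ is polynomially related, up to logarithms, to the dimension of transfer codes. It is superpolylogarithmic from width four on.

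We have not closed the $\log\log m$ gap for pairs or the larger gaps for $q\ge3$. Efficient implementations and changing target sets are also left for future work.

## References

[1] X. Wu, L. Fu, H. Long, D. Yang, Y. Lu, X. Wang, and G. Chen, "Adaptive diffusion of sensitive information in online social networks", in *IEEE Transactions on Knowledge and Data Engineering*.

[2] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits", in *Proc. AISTATS*, 2015.

[3] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi, "Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions", in *Proc. AAAI*, 2021.

[4] J. Katz and L. Trevisan, "On the efficiency of local decoding procedures for error-correcting codes", in *Proc. ACM STOC*, 2000.

[5] T. Lattimore and C. Szepesvári, *Bandit Algorithms*, Cambridge University Press, 2020.

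[6] A. Schild, S. Rao, and N. Srivastava, "Localization of electrical flows", in *Proc. ACM-SIAM SODA*, 2018.

[7] O. Gurel-Gurevich, A. Nachmias, and S. Sachdeva, "A tight bound on localization of electrical flows", preprint, 2026.

[8] V. Grolmusz, "Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs", in *Combinatorica*, vol. 20, 2000.

[9] K. Efremenko, "3-query locally decodable codes of subexponential length", in *SIAM Journal on Computing*, vol. 41, 2012.

[10] J. Briët, Z. Dvir, and S. Gopi, "Outlaw distributions and locally decodable codes", arXiv:1609.06355.

[11] I. Kerenidis and R. de Wolf, "Exponential lower bound for 2-query locally decodable codes via a quantum argument", in *Journal of Computer and System Sciences*, vol. 69, 2004.

[12] O. Janzer and P. Manohar, "A $k^{q/(q-2)}$ lower bound for odd query locally decodable codes from bipartite Kikuchi graphs", arXiv:2411.14276.

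[13] R. Degenne and V. Perchet, "Combinatorial semi-bandit with known covariance", in *Proc. NeurIPS*, 2016.

[14] A. Wagenmaker, J. Katz-Samuels, and K. Jamieson, "Experimental design for regret minimization in linear bandits", in *Proc. AISTATS*, 2021.

[15] K. Wang, "Arm elimination is optimal for linear bandits", arXiv:2612.23457, 2026.

[16] S. Yekhanin, "Towards 3-query locally decodable codes of subexponential length", in *Journal of the ACM*, vol. 55, 2008.

[17] Yu. Nesterov, "Semidefinite relaxation and nonconvex quadratic optimization", in *Optimization Methods and Software*, vol. 9, 1998.

[18] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent", in *Proc. ICML*, 2003.

## Appendix A: Proof for Lemma 1

We use two standard facts.

**The $\pi/2$ theorem [17].** If $Q,Y$ are positive semidefinite and $Y_{ii}\le1$ for all $i$, then $\langle Q,Y\rangle\le\frac\pi2\max_{s_i=\pm1}s^\top Qs$.

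**Projected gradient ascent [18].** For every sequence $G_t$ and every $X\in\mathcal K$, the iterates of Algorithm 1 satisfy
$$\sum_t\langle G_t,X-X_t\rangle\le\frac{\operatorname{diam}(\mathcal K)^2}{2\eta}+\frac\eta2\sum_t\|G_t\|_F^2 .\tag{5}$$

**Lemma A.1.** *Under the hypotheses of Lemma 1, let $\mathcal A'\subseteq\mathcal A$ and $n\ge m^4$. Conditionally on everything before the block,*
$$\mathbb E\max_{S\in\mathcal A'}\Big|\frac1n\sum_{t=1}^n\langle z_S,\hat D_t-D\rangle\Big|\le\frac\Psi{\sqrt n}.$$

*Proof.* We use the coordinates of Algorithm 1. Let $\mathbb E_t$ denote expectation given the rounds before $t$.

*Step 1: one round.* Differentiating $\log\det$ at $p_0$ in the direction of $S$ gives $\operatorname{tr}L_S\le\dim V\le m$ for every $S\in\mathcal A'$. Consequently,
$$\|L_S\|_F\le m,\qquad\operatorname{diam}(\mathcal K)\le2m,\qquad\sum_{a\in S}\|a\|\le m .$$
Since $L_{p_t}=(I+X_t)/2\succeq I/2$, the distribution $p_t$ is balanced. Also $\mathbb E_t\hat D_t=D$.

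The noise assumption gives $\mathbb E_t[y_{t,a}^2\mid S_t]\le2$ and $\mathbb E_t[y_{t,a}^4\mid S_t]\le3^4$. We have $\|\hat D_t\|\le2\sum_{a\in S_t}|y_{t,a}|\|a\|$, so Minkowski's inequality yields
$$\mathbb E_t\|G_t\|_F^2=\mathbb E_t\|\hat D_t\|^4\le(6m)^4 .\tag{6}$$
Next, $X_t\preceq2L_{p_t}$. Applying the $\pi/2$ theorem conditionally on $S_t$,
$$\mathbb E_t\langle G_t,X_t\rangle\le2\,\mathbb E_t\Big\|\sum_{a\in S_t}y_{t,a}a\Big\|^2_{L_{p_t}^{-1}}\le2\pi\Gamma\le7\Gamma .\tag{7}$$

*Step 2: all super-arms at once.* Note that $m^3\sqrt n\le mn\le\Gamma n$. By (5), (6) and (7),
$$\mathbb E\max_S\Big\langle\sum_tG_t,L_S\Big\rangle\le7\Gamma n+72m^3\sqrt n\le79\Gamma n .$$
Put $\bar G_t=\mathbb E_tG_t$. Orthogonality of martingale differences and (6) give $\mathbb E\|\sum_t(\bar G_t-G_t)\|_F\le36m^2\sqrt n$. Hence
$$\mathbb E\max_S\Big\langle\sum_t\bar G_t,L_S\Big\rangle\le115\Gamma n .$$

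For each base-arm $a$ of $\mathcal A'$, define
$$Z_{t,a}=\langle a,\hat D_t-D\rangle,\qquad Q_a=\sum_t\big(Z_{t,a}^2+\mathbb E_tZ_{t,a}^2\big).$$
We have $Z_{t,a}^2\le2a^\top G_ta+2$ and $\mathbb E_tZ_{t,a}^2\le a^\top\bar G_ta$. Therefore
$$\mathbb E\max_S\sum_{a\in S}Q_a\le274\,\Gamma n .\tag{8}$$

*Step 3: concentration.* The inequality $e^{x-x^2}\le1+x+x^2$ holds for all real $x$. Since $\mathbb E_tZ_{t,a}=0$, it gives $\mathbb E_t\exp(\pm\lambda Z_{t,a}-\lambda^2Z_{t,a}^2)\le\exp(\lambda^2\mathbb E_tZ_{t,a}^2)$ for fixed $\lambda>0$. So the variables
$$M_a^\pm=\exp\Big(\pm\lambda\sum_tZ_{t,a}-\lambda^2Q_a\Big)$$
have mean at most $1$.

Put $W=\log\big(1+\sum_a(M_a^++M_a^-)\big)\ge0$. Jensen's inequality gives $\mathbb EW\le\log(1+2K)$. For every $a$, we have $|\sum_tZ_{t,a}|\le\lambda Q_a+W/\lambda$. Summing over $a\in S$ and using (8),
$$\mathbb E\max_S\Big|\sum_t\sum_{a\in S}Z_{t,a}\Big|\le274\lambda\Gamma n+\frac{m\log(1+2K)}{2\lambda}.$$
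The best $\lambda$ makes the right side at most $\Psi\sqrt n$. □

*Proof of Lemma 1.* Call a block of phase $j$ *bad* if one of its estimates errs by more than $\epsilon_j$. By Lemma A.1 and Markov's inequality, each block is bad with conditional probability at most $1/64$.

Say that a completed phase *fails* if at least half of its blocks are bad. This has probability at most
$$2^{r_j}64^{-r_j/2}=4^{-r_j}\le n_j/T .$$
If a phase does not fail, all its scores are accurate to within $\epsilon_j$.

Put $\Delta_0=m$ and $\Delta_j=4\epsilon_{j-1}$ for $j\ge1$. If no phase before $j$ fails, an optimal super-arm is still active in phase $j$, and every active super-arm has gap at most $\Delta_j$. The active families are nested. So if phase $j$ is the first to fail, every later round also costs at most $\Delta_j$. The regret is therefore at most
$$\sum_{j=0}^J\Delta_j\Big(r_jn_j+T\cdot\frac{n_j}T\Big)\le2m^5(J+1)+C\Psi\sum_{j=1}^J(J-j+1)\sqrt{n_j}.$$
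The last sum is at most $4\sqrt{n_J}\le8\sqrt T$. Since $T\ge m^9$, the first term is $O(m^5\log T)=O(m\sqrt T)$. Finally, $\Gamma\ge m$ and $K\le(2Hm+1)^q$, which gives the stated bound. □
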